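# Limits of Certifiably Robust Reinforcement Learning through Fixed-Noise Abstract Interpretation

Claude

*Autonomous unpublished manuscript*

## Abstract

CAROL (Yang, Anderson and Chaudhuri, 2023) certifies a reinforcement learning (RL) policy by sampling the transition noise and then bounding, for that sample, the reward under every attack. We show how far this scheme can be improved, even with an exact model and an exact verifier.

First, we consider $L$-Lipschitz closed loops in dimension $d\ge2$ with standard Gaussian noise, bounded 1-Lipschitz state rewards, 1-Lipschitz value functions, and $\ell_\infty$ perturbations of size $\epsilon\le1$. A real adversary removes at most $\epsilon T$ reward in $T$ steps. We prove that the worst-case loss reported by an exact verifier is, up to universal constants,
$$\min\{1,\sqrt{d/\tau}\}\sum_{t=1}^T\min\Big\{1,\ \epsilon\sum_{j=0}^{t-1}L^j\Big\},\qquad \tau=\min\{T,\ 1/|\ln L|,\ 1/\epsilon\}.$$
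So when $d\ge\tau$, propagating a Lipschitz ball is already worst-case optimal up to a constant.

Second, for a noisy integrator on the circle, we determine up to $O(\epsilon)$ the best long-run reward that the scheme can certify for any continuous policy. It can be arbitrarily close to zero while a continuous policy earns almost the maximum reward under every real attack.

## 1 Introduction

Neural policies can be misled by small perturbations of their observations, and the resulting errors accumulate over an episode [2]. This has motivated *certificates*: provable lower bounds on the expected reward under all allowed attacks [4–6].

CAROL [1] produces such certificates for continuous states and actions. It learns an environment model, samples the noise of an episode, and runs an abstract interpreter through the resulting deterministic system. Its certificates weaken as the horizon grows. Its authors identify the precision of the interpreter as a central difficulty and propose tighter verification as future work.

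In this paper, we ask how much that proposal can achieve. A verifier that fixes the noise first must also cover attacks chosen with knowledge of future noise. That such foresight can change an optimal value is classical [10, 11]. We determine what it costs in this setting, where the attacker can apply only small perturbations. Our contributions are as follows:

- For a class of Lipschitz systems with Gaussian noise, all of them truly robust, we give matching upper and lower bounds on the worst-case loss of an exact verifier. The bounds are tight simultaneously in dimension, Lipschitz constant, attack radius and horizon. The hard instance has linear, time-invariant dynamics.
- We give a control task on the circle in which no continuous policy escapes the loss, and we identify its best certifiable long-run reward up to $O(\epsilon)$. The cause is topological. For each action, the plant is just a rotation.

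## 2 Background

**State-Adversarial MDPs.** We use transitions $s'=\mu(s,a)+\xi$, where the noise $\xi$ is independent of $(s,a)$. An adversary changes the observation given to the policy $\pi$ by a bounded amount [2]. We write $R(u,\xi)$ for the total reward of a $T$-step episode with perturbation sequence $u$ and noise sequence $\xi$.

An adversary is *causal* if each perturbation depends only on noise already realized and on private randomness. The state-dependent adversaries of [1, 2] are causal.

**Abstract Interpretation.** An abstract interpreter [3] propagates sets that contain every reachable value. Algorithm 2 of [1], run on an exact model with sampled noise $\xi$, therefore returns a number
$$R^\#(\xi)\le\min_u R(u,\xi).$$
We call any procedure with this property a *fixed-noise verifier*, and call it *exact* if equality holds. CAROL's certificate is a sample mean of $R^\#$, less terms for sampling and model error.

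## 3 Problem Formulation

We compare the nominal, robust and certifiable values
$$J=\mathbb E\,R(0,\xi),\qquad V=\inf_{u\text{ causal}}\mathbb E\,R(u,\xi),\qquad W=\mathbb E\min_u R(u,\xi).$$
Every fixed-noise verifier satisfies $\mathbb E R^\#\le W\le V\le J$. An upper bound on $W$ thus applies to intervals, polyhedra and complete solvers alike. It includes verifiers that track all relations between states and rewards across time.

For our first result, fix $s_0\in\mathbb R^d$ and consider the closed loop
$$s_t=f(s_{t-1})+u_t+\xi_t,\qquad \|u_t\|\le\epsilon,\qquad R=\sum_{t=1}^T r(s_t),\tag{1}$$
with independent $\xi_t\sim\mathcal N(0,I_d)$. Norms and Lipschitz constants refer to $\ell_\infty$, the norm used in CAROL's experiments.

An observation attack $w_t$ has this form with $f(s)=\mu(s,\pi(s))$ and $u_t=\mu(s_{t-1},\pi(s_{t-1}+w_t))-f(s_{t-1})$. Here $\epsilon$ bounds the attack's one-step effect. Conversely, (1) is exactly an observation attack of radius $\epsilon$ on the policy $\pi(s)=s$ in the environment $\mu(s,a)=f(s)-s+a$.

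Let $Q_k(m)$ be the expected reward of $k$ unattacked steps whose first state is $m+\xi$:
$$Q_0=0,\qquad Q_k(m)=\mathbb E\big[r(m+\xi)+Q_{k-1}(f(m+\xi))\big].$$

**Assumption 1.** The map $f$ is $L$-Lipschitz. The reward $r$ is 1-Lipschitz with $|r|\le1$. Every $Q_k$ is 1-Lipschitz.

The last condition makes the system truly robust: $J-V\le\epsilon T$, whatever the value of $L$ (Appendix B.1). We want to know how much of this robustness can be certified. Define
$$G(d,L,\epsilon,T)=\sup\,(J-W),$$
where the supremum is over systems (1) that satisfy Assumption 1.

## 4 Constructions

**The Shift System.** Number the coordinates $0,\dots,D$, where $D=d-1\ge1$. Let $s_0=0$ and
$$f(s)=L\cdot(0,s^2,s^3,\dots,s^D,s^1),\qquad r(s)=\sin(s^0)\cos(s^1).$$
Superscripts denote coordinates. Coordinate 0 gives each reward a fresh random sign. The other coordinates form $D$ channels that take turns in position 1. An attacker who knows the future signs can steer each channel against them. With more channels, each one has fewer signs to fit.

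**The Heading Task.** The state is an angle in $\mathbb T=\mathbb R/\mathbb Z$, and
$$s_1=\xi_1,\qquad a_t=\pi(s_t+u_t),\qquad s_{t+1}=s_t+a_t+\xi_{t+1},\qquad |u_t|\le\epsilon.$$
The noises are independent centered Gaussians of a fixed positive variance, reduced modulo 1. Their density lies in $[p_-,p_+]$, where $0<p_-\le1\le p_+$.

The reward at step $t$ is $\psi(s_t+a_t)$, a function of the commanded heading. We assume that $\psi:\mathbb T\to[0,1]$ is $K$-Lipschitz with $\max\psi=1$. This is a circular version of the example in Table 1 of [1], whose transition and reward also depend on $s+a$.

A *continuous policy* is a continuous map $\pi:\mathbb T\to\mathbb R$, such as a ReLU network reading the sine and cosine of the angle. We write
$$\bar\psi=\max_{x\in\mathbb T}\mathbb E\,\psi(x+\xi)$$
for the best expected reward of an action chosen before the latest noise is observed.

## 5 Theoretical Analysis

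We now state the two main results. Appendix B contains the proofs. Define
$$\rho_t=\epsilon\sum_{j=0}^{t-1}L^j,\qquad S=\sum_{t=1}^T\min\{\rho_t,1\},\qquad \tau=\min\Big\{T,\frac1{|\ln L|},\frac1\epsilon\Big\},$$
with $1/0=\infty$.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $d\ge2$, $L>0$, $\epsilon\in(0,1]$ and $T\ge1$,*
$$c\min\{1,\sqrt{d/\tau}\}\,S\ \le\ G(d,L,\epsilon,T)\ \le\ C\min\{1,\sqrt{d/\tau}\}\,S.$$
*The shift system attains the lower bound.*

The quantity $\rho_t$ bounds how far an attack can move the state by time $t$. The quantity $\tau$ is roughly the time an attacker needs to reverse a useful displacement. Over $\tau$ steps the attacker has about $d$ free choices with which to fit $\tau$ random fluctuations, which explains the factor $\sqrt{d/\tau}$.

Theorem 1 concerns a fixed policy. CAROL also trains the policy against its verifier, and the next result limits what training can do.

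**Theorem 2.** *Consider the heading task with $0<\epsilon\le1/4$ and $T\ge1$.*

*(i) Every continuous policy satisfies*
$$W\le\bar\psi\,T+\frac{K}{p_-^2\,\epsilon}.$$

*(ii) There is a continuous policy $\pi^*$, independent of $T$, with*
$$V\ge\big(1-(K+4p_+)\epsilon\big)T\qquad\text{and}\qquad W\ge\big(\bar\psi-(2K+6p_+)\epsilon\big)T-1.$$

Fix the reward and the noise, and let $T\to\infty$. The best robust reward per step is $1-O(\epsilon)$, while the best certifiable reward per step is $\bar\psi-O(\epsilon)$. Part (i) needs no bound on the policy's Lipschitz constant.

The reason is that $s\mapsto s+\pi(s)$ winds once around the circle and is therefore onto. Every noise sequence then has a trajectory that can be built backward in time, and its expected reward per step is at most $\bar\psi$. Over a long episode, small perturbations give an attacker with foresight access to trajectories this bad.

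## 6 Evaluation

We run no experiments. We use the theorems to answer three questions about CAROL.

**RQ1: How much can a more precise interpreter gain?** A very simple verifier places a ball of radius $\rho_t$ around the unattacked state. It reports a loss of $\sum_t\min\{\rho_t,2\}\le2S$. By Theorem 1, no fixed-noise verifier improves its worst-case guarantee by more than a factor $O(\max\{1,\sqrt{\tau/d}\})$. This factor is a constant if $T\le d$, or $|\ln L|\ge1/d$, or $\epsilon\ge1/d$.

Precision does help for long episodes with small attacks and $L$ close to 1. There, an exact verifier gains a factor of order at least $\sqrt{\tau/d}$ on every system in the class.

**RQ2: How does the loss scale over long episodes?** Let $\lambda=|\ln L|\le1$. Theorem 1 gives three regimes as $T\to\infty$. In each, the true loss per step is at most $\epsilon$.

| Regime | $G/T$, up to constants |
|---|---|
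| Contracting: $L<1$ and $\epsilon\le\lambda$ | $\epsilon\min\{1/\lambda,\sqrt{d/\lambda}\}$ |
| Neutral: $\lambda\le\epsilon$ | $\min\{1,\sqrt{d\epsilon}\}$ |
| Expanding: $L>1$ and $\epsilon\le\lambda$ | $\min\{1,\sqrt{d\lambda}\}$ |

Even with no expansion, the loss can grow from $\epsilon$ to order $\sqrt{d\epsilon}$. The last row does not depend on $\epsilon$, and it applies as soon as $T\ge2\lambda^{-1}\ln(1+2\lambda/\epsilon)$.

**RQ3: Can training compensate?** CAROL asks that the nominal reward exceed the certified reward by at most a threshold $\Delta$. Fix $\gamma\in(0,1/4]$ and set $\Delta=\gamma T$. In the heading task, let $\psi$ be a tent function of height 1 and half-width $\gamma/p_+$, so that $\bar\psi\le\gamma$. Choose $\epsilon<\gamma/(K+4p_+)$ and $T\ge K/(p_-^2\epsilon\gamma)$.

By Theorem 2, $\pi^*$ satisfies the robustness property $J-V<\Delta$ and earns at least $(1-\gamma)T$ under attack. Yet every continuous policy with $J-W\le\Delta$ has $J\le3\gamma T$. Requiring a fixed-noise certificate can therefore cost almost all of the attainable reward.

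## 7 Related Work

**Certified RL.** CAROL's analysis [1] concerns soundness and convergence, and does not bound the gap between its certificate and the robust value. Smoothing gives another family of reward certificates [4, 5], and the bound of [4] is tight for the information it uses. The survey [6] compares the tightness of existing methods. We know of no earlier tight bound for fixed-noise verification.

**Limits of Verification.** Known barriers concern convex relaxations [7], interval arithmetic [8], and uncertainty about the dynamics [9]. Chaotic dynamics are also known to damage fixed-noise gradient estimates [18] and the robustness of learned controllers [19]. Our lower bounds hold with exact reachability, known dynamics and truly robust policies.

**The Value of Foresight.** The value $W$ is the perfect-information relaxation of the attacker's problem, with no penalty [10, 11]. The martingale decomposition in Appendix B.1 is standard in that literature, which also bounds relaxation gaps for particular problems [12]. Sharp results on lookahead are known for finite MDPs [13, 14]. They do not give the dependence on perturbation size, Lipschitz constant and dimension.

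**Techniques.** Our upper bound uses sequential chaining [15]. Its covers are built by periodic quantization, as in work on estimation entropy [17]. The $\sqrt\epsilon$ rate and the use of blocks of random signs parallel dynamic regret bounds, which are known for non-expansive models [16]. Our treatment of $L>1$ adapts the classical idea of choosing digits to control a lacunary series.

Topological obstructions to stabilizing rotations by continuous feedback are well known [20]. So are small measurement errors that trap a state near a decision boundary [21], and repelling trajectories of random circle maps [22]. In Theorem 2 the noise makes the obstruction harmless to the actual system. The new statement is the asymptotically exact ceiling that it places on certificates, uniformly over continuous policies.

## 8 Discussion

Better interpreters and better training cannot in general close the gap between CAROL's certificates and true robustness. Our results have limits. Theorem 1 is a worst-case statement, and does not predict the gain from a tighter interpreter on a given benchmark. Theorem 2 uses a circular state space, continuous real-valued policies, and a reward on the commanded heading. Both theorems concern the additive noise representation that CAROL uses.

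The proofs also indicate a way past the barrier. In identity (2) below, the term $X$ has mean zero under every causal attack, and $R+X\ge J-\epsilon T$ for every attack and noise sequence. An exact verifier applied to $R+X$ would therefore be sound and lose at most $\epsilon T$. This is the penalty method of [10, 11]. Making it practical with learned value functions is a natural next step.

## References

[1] C. Yang, G. Anderson, S. Chaudhuri. Certifiably robust reinforcement learning through model-based abstract interpretation. arXiv:2301.11374, 2023.

[2] H. Zhang et al. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.

[3] P. Cousot, R. Cousot. Abstract interpretation: a unified lattice model for static analysis of programs by construction or approximation of fixpoints. POPL, 1977.

[4] A. Kumar, A. Levine, S. Feizi. Policy smoothing for provably robust reinforcement learning. ICLR, 2022.

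[5] F. Wu et al. CROP: Certifying robust policies for reinforcement learning through functional smoothing. ICLR, 2022.

[6] Z. Zhao et al. Certified robustness for deep reinforcement learning: a survey. arXiv:2612.40271.

[7] H. Salman et al. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS, 2019.

[8] M. Mirman, M. Baader, M. Vechev. The fundamental limits of neural networks for interval certified robustness. TMLR, 2022.

[9] Y. Huang et al. Certifying plans under model mismatch: a trilemma for reachability from scarce data. arXiv:2608.02453, 2026.

[10] L. C. G. Rogers. Pathwise stochastic optimal control. SIAM J. Control Optim., 2007.

[11] D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. Oper. Res., 2010.

[12] S. Balseiro, D. Brown. Approximations to stochastic dynamic programs via information relaxation duality. Oper. Res., 2019.

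[13] N. Merlis, D. Baudry, V. Perchet. The value of reward lookahead in reinforcement learning. NeurIPS, 2024.

[14] C. Lu, Z. Chen, T. Li, C. Wu, A. Wierman. Reinforcement learning with multi-step transition predictions: a Bellman theory. arXiv:2610.32887, 2026.

[15] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Relat. Fields, 2015.

[16] L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.

[17] D. Liberzon, S. Mitra. Entropy and minimal bit rates for state estimation and model detection. IEEE Trans. Autom. Control, 2018.

[18] P. Parmas, C. Rasmussen, J. Peters, K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. ICML, 2018.

[19] R. Young, N. Pugeault. Enhancing robustness in deep reinforcement learning: a Lyapunov exponent approach. NeurIPS, 2024.

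[20] S. Bhat, D. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. Systems Control Lett., 2000.

[21] R. Sanfelice, M. Messina, S. E. Tuna, A. Teel. Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points. ACC, 2006.

[22] V. Kleptsyn, M. Nalskii. Contraction of orbits in random dynamical systems on the circle. Funct. Anal. Appl., 2004.

[23] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A: Symbols

| Meaning | Symbol |
|---|---|
| Nominal, robust and certifiable values | $J$, $V$, $W$ |
| Unattacked value of $k$ steps | $Q_k$ |
| Reachable radius and its truncated sum | $\rho_t$, $S$ |
| Attacker's time scale | $\tau$ |
| Heading reward and its smoothed maximum | $\psi$, $\bar\psi$ |
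| Bounds on the noise density on the circle | $p_-$, $p_+$ |
| Positive universal constants, which may change between lines | $c$, $C$ |

## Appendix B: Proofs

We repeatedly use the following consequences of the definitions:

- $\tau\le T$ and $\epsilon\tau\le1$.
- $e^{-1}\le L^j\le e$ for $0\le j\le\tau$.
- $\rho_0=0$, the sequence $\rho_t$ is increasing, and $\rho_{t+i}=\rho_i+L^i\rho_t$.

### B.1 A Decomposition of the Loss

For any input sequence $u$, of any size, let $s_t(u)$ follow the recursion in (1). Put $m_t(u)=f(s_{t-1}(u))+u_t$, so that $s_t(u)=m_t(u)+\xi_t$. Define
$$g_t(m,z)=Q_{T-t+1}(m)-r(m+z)-Q_{T-t}(f(m+z)),\qquad X(u)=\sum_{t=1}^Tg_t(m_t(u),\xi_t).$$
Then $\mathbb E\,g_t(m,\xi_t)=0$ for every fixed $m$. Since $J=Q_T(f(s_0))$, telescoping gives
$$J-R(u,\xi)=X(u)+\sum_{t=1}^T\big[Q_{T-t+1}(m_t(u)-u_t)-Q_{T-t+1}(m_t(u))\big].\tag{2}$$
If all $\|u_t\|\le\epsilon$, the last sum is at most $\epsilon T$. If $u$ is causal, then $\mathbb EX(u)=0$. Hence $J-V\le\epsilon T$ and
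$$J-W\le\epsilon T+\mathbb E\max_uX(u).\tag{3}$$

### B.2 Proof of the Upper Bound in Theorem 1

Every allowed attack satisfies $\|s_t(u)-s_t(0)\|\le\rho_t$, so $J-W\le2S$. This settles the case $\tau\le d$.

Assume from now on that $\tau>d$. Then $L\le e$, so $g_t$ is 5-Lipschitz in $m$ and 4-Lipschitz in $z$. For $t\ge T/2$, keeping only the terms $j<\tau/2$ in $\rho_t$ gives $\min\{\rho_t,1\}\ge\epsilon\tau/(2e)$. Therefore
$$\epsilon T\le4eS/\tau.\tag{4}$$

**Step 1: covering the attacks.** Fix $\delta\in[\epsilon,1]$. Let
$$n_\delta=\#\{1\le t\le T:\rho_t>\delta\},\qquad t_\delta=T-n_\delta,\qquad \ell=\lfloor\min\{\tau,\delta/\epsilon\}\rfloor\ge1.$$
Let $\mathcal V_\delta$ be the set of deterministic input sequences that take values in $\delta\{-6,\dots,6\}^d$ at the times $t_\delta+\ell,t_\delta+2\ell,\dots$ and vanish at all other times. Since $\ell\ge\frac12\min\{\tau,\delta/\epsilon\}$,
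$$\ln|\mathcal V_\delta|\le\frac{n_\delta}{\ell}\,d\ln13\le6d\,n_\delta\Big(\frac1\tau+\frac\epsilon\delta\Big).\tag{5}$$

We claim that for every $\xi$ and every allowed $u$, some $v\in\mathcal V_\delta$ satisfies
$$\|m_t(u)-m_t(v)\|\le6\delta\quad\text{for all }t.\tag{6}$$
The error $z_t=s_t(u)-s_t(v)=m_t(u)-m_t(v)$ obeys $\|z_t+v_t\|\le L\|z_{t-1}\|+\epsilon$, and $z_t+v_t$ does not depend on $v_t$. Up to time $t_\delta$, the error is at most $\rho_t\le\delta$.

Starting from an error of at most $\delta$, the uncorrected error during the next $\ell$ steps is at most $e(\delta+\epsilon\ell)<6\delta$. At the last of these steps, choose $v_t$ by rounding the uncorrected error to the grid. This brings the error back to at most $\delta$. Repeating the procedure proves (6).

**Step 2: chaining.** Let $\delta_k=2^{-k}$ for $0\le k\le k_*$, where $\epsilon\le\delta_{k_*}<2\epsilon$. Write $n_k=n_{\delta_k}$ and $\mathcal V^k=\mathcal V_{\delta_k}$, and set $\mathcal V^{-1}=\{0\}$. Given $u$ and $\xi$, choose $v^k\in\mathcal V^k$ as in (6), and let $v^{-1}=0$. Since $g_t$ is 5-Lipschitz in $m$,
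$$X(u)\le X(0)+\sum_{k=0}^{k_*}\big[X(v^k)-X(v^{k-1})\big]+60\epsilon T.\tag{7}$$

For a deterministic pair $(v,v')\in\mathcal V^k\times\mathcal V^{k-1}$, define
$$Y_k(v,v')=\sum_{t>T-n_k}\chi_t\,\big[g_t(m_t(v),\xi_t)-g_t(m_t(v'),\xi_t)\big].$$
Here $\chi_t=1$ if $k=0$. If $k\ge1$, then $\chi_t$ is the indicator of $\|m_t(v)-m_t(v')\|\le18\delta_k$.

Both inputs vanish up to time $T-n_k$. For the pair $(v^k,v^{k-1})$, all the indicators equal 1 by (6). So the $k$th bracket in (7) equals $Y_k(v^k,v^{k-1})$.

Say that $Y$ has *proxy* $b^2$ if $\mathbb Ee^{\theta Y}\le e^{\theta^2b^2/2}$ for all real $\theta$. We use three standard facts [23, Chapters 2 and 5]:

- A centered variable in $[-b,b]$ has proxy $b^2$.
- A centered function of a standard Gaussian vector that is $b$-Lipschitz in the Euclidean norm has proxy $b^2$.
- The expected maximum of $N$ variables with proxy $b^2$ is at most $b\sqrt{2\ln N}$.

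For a deterministic pair, $m_t(v)$, $m_t(v')$ and $\chi_t$ depend only on $\xi_1,\dots,\xi_{t-1}$. The terms of $Y_k$ are therefore martingale differences. For $k\ge1$ they are bounded by $90\delta_k$. For $k=0$ they are 8-Lipschitz in $\xi_t$ in $\ell_\infty$, and hence in the Euclidean norm. In both cases, successive conditioning shows that $Y_k(v,v')$ has proxy $n_k(90\delta_k)^2$.

The right side of (5) is nonincreasing in $\delta$, so its value at $\delta_k$ also bounds $\ln|\mathcal V^{k-1}|$. Thus
$$\mathbb E\max_{v,v'}Y_k(v,v')\le C\sqrt d\;n_k\Big(\frac{\delta_k}{\sqrt\tau}+\sqrt{\epsilon\delta_k}\Big).$$

**Step 3: summing over scales.** Exchange the sums over $k$ and $t$ and sum the geometric series. This gives
$$\sum_kn_k\delta_k\le2S,\qquad \sum_kn_k\sqrt{\delta_k}\le4\sum_t\sqrt{\min\{\rho_t,1\}}\le4\sqrt{TS}.$$
Since $\mathbb EX(0)=0$, (3) and (7) yield
$$J-W\le61\epsilon T+C\sqrt d\,\big(S/\sqrt\tau+\sqrt{\epsilon TS}\big).$$
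By (4), this is at most $C\sqrt{d/\tau}\,S$. ∎

### B.3 Proof of the Lower Bound in Theorem 1

**The shift system satisfies Assumption 1.** The map $f$ is $L$-Lipschitz and $|r|\le1$. By Cauchy–Schwarz,
$$\|\nabla r\|_1=|\cos s^0\cos s^1|+|\sin s^0\sin s^1|\le1,$$
so $r$ is 1-Lipschitz. After an application of $f$, coordinate 0 of the next unattacked state is symmetric noise independent of coordinate 1. Its reward therefore has mean zero. It follows that $Q_k(m)=\mathbb E\,r(m+\xi)$ for all $k\ge1$. This function is 1-Lipschitz, and $J=0$.

**Channels.** We never perturb coordinate 0. Let $\eta_t=\sin\xi_t^0$, and let $x_t$ be coordinate 1 of $s_t(0)$. The $\eta_t$ are independent and symmetric, and they are independent of the sequence $x$. Each $x_t$ is Gaussian with variance at least 1.

For a residue $i$ modulo $D$, *channel $i$* at time $t$ is the coordinate in $\{1,\dots,D\}$ congruent to $i-t+1$. The map $f$ preserves channels and multiplies them by $L$. Feeding a scalar sequence $w$ into a channel displaces it by
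$$(\Lambda w)_t=\sum_{k=1}^tL^{t-k}w_k.$$
Channel $i$ is in position 1 exactly when $t\equiv i$. Hence
$$R=\sum_{i\bmod D}\ \sum_{t\equiv i}\eta_t\cos\big(x_t+(\Lambda w^{(i)})_t\big),\tag{8}$$
where the inputs $w^{(i)}\in[-\epsilon,\epsilon]^T$ can be chosen separately.

**Plans.** Let $n=\lceil\tau\rceil\le T$. A *plan* consists of disjoint intervals $B_1,\dots,B_M\subseteq\{1,\dots,T\}$, each of $n$ integers, and nonnegative deterministic sequences $w_1,\dots,w_M$. With $h_j=\Lambda w_j$, we require
$$\sum_jw_{j,t}\le\epsilon\ \text{ for all }t,\qquad \sum_{k\ge j}h_{k,t}^2\le1\ \text{ for all $j$ and }t\in B_j.\tag{9}$$
The *mass* of the plan is $\sum_j\sum_{t\in B_j}h_{j,t}$. The lower bound follows from the next two lemmas.

**Lemma 3.** *If there is a plan of mass $\mathfrak m$, then $J-W\ge c\min\{1,\sqrt{d/\tau}\}\,\mathfrak m$.*

*Proof.* Fix a channel $i$ and let $A_j=\{t\in B_j:t\equiv i\}$. We feed this channel the input $\sum_j\theta_jw_j$ with signs $\theta_j\in\{\pm1\}$, which (9) allows. The signs are chosen in the order $j=1,\dots,M$. For $t\in A_j$, put
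$$\phi_t=x_t+\sum_{k<j}\theta_kh_{k,t},\qquad \beta_t=\prod_{k>j}\cos h_{k,t}.$$
Let $\theta_j$ be the sign of
$$Z_j=\sum_{t\in A_j}\eta_t\,\beta_t\sin\phi_t\,\sin h_{j,t},$$
using an independent fair coin if $Z_j=0$.

Let $\mathcal F_j$ be generated by $x$, by $\theta_1,\dots,\theta_j$, and by the $\eta_t$ with $t\in A_1\cup\dots\cup A_j$. Given $\mathcal F_{j-1}$, the variable $Z_j$ is symmetric. So $\theta_j$ is a fair sign independent of $\mathcal F_{j-1}$. Consequently, $\theta_{j+1},\dots,\theta_M$ are independent fair signs given $\mathcal F_j$, and the whole vector $\theta$ is independent of $x$.

For $t\in A_j$, averaging over the later signs gives
$$\mathbb E\Big[\eta_t\cos\Big(x_t+\sum_k\theta_kh_{k,t}\Big)\,\Big|\,\mathcal F_j\Big]=\eta_t\beta_t\big(\cos\phi_t\cos h_{j,t}-\theta_j\sin\phi_t\sin h_{j,t}\big).$$
The first term has mean zero, because $\phi_t$ is $\mathcal F_{j-1}$-measurable. The second terms sum over $A_j$ to $-|Z_j|$. If $t\equiv i$ lies in no $A_j$, then $\eta_t$ is independent of $(x,\theta)$ and that time contributes zero. The channel's expected reward is therefore $-\sum_j\mathbb E|Z_j|$.

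Let $H_j^2=\sum_{t\in A_j}h_{j,t}^2$ and $v_0=(1-e^{-2})/2$. Any Gaussian $\zeta$ with variance at least 1 has $\mathbb E\sin^2\zeta\ge v_0$. So $\mathbb E\eta_t^2\ge v_0$ and, by conditioning on $\theta$, $\mathbb E\sin^2\phi_t\ge v_0$.

By (9), $\sin h_{j,t}\ge h_{j,t}/2$ and $\beta_t\ge1-\frac12\sum_{k>j}h_{k,t}^2\ge\frac12$. Expanding the moments conditionally on $\mathcal F_{j-1}$ gives
$$\mathbb EZ_j^2\ge v_0^2H_j^2/16,\qquad \mathbb EZ_j^4\le3H_j^4.$$
Hölder's inequality, in the form $\mathbb EZ_j^2\le(\mathbb E|Z_j|)^{2/3}(\mathbb EZ_j^4)^{1/3}$, now yields $\mathbb E|Z_j|\ge cH_j$.

Finally, $|A_j|\le\lceil n/D\rceil=\lceil\tau/D\rceil\le4\max\{1,\tau/d\}$. By Cauchy–Schwarz,
$$H_j\ge\tfrac12\min\{1,\sqrt{d/\tau}\}\sum_{t\in A_j}h_{j,t}.$$
Sum over $j$ and over the channels in (8). The lemma follows because $J=0$ and $W$ is at most the expected reward of this attack. ∎

**Lemma 4.** *There is a plan of mass at least $cS$.*

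*Proof.* Let $b=\min\{\rho_T,1\}$, so that $S\le bT$.

*Case 1: $\tau=T$, or $\tau=1/\epsilon$, or $L=e^{-1/\tau}$.* In these three situations we have, respectively,
$$\rho_T\le e\epsilon T,\qquad 1=\epsilon\tau,\qquad \rho_T\le\frac{\epsilon}{1-e^{-1/\tau}}\le\epsilon(1+\tau).$$
Each implies $b\le e\epsilon n$, so $S\le e\epsilon nT$.

Take $M=\lfloor T/n\rfloor\ge T/(2n)$ consecutive intervals, in increasing order. Let $w_j$ equal $\epsilon/6$ on $B_j$ and zero elsewhere. At the $l$th time in $B_j$, we have $h_{j,t}=\rho_l/6$ and $h_{k,t}=0$ for $k>j$.

Since $l-1<\tau$, we have $\epsilon l/e\le\rho_l\le e\epsilon n\le2e<6$. So (9) holds, and the mass is at least $M\epsilon n^2/(12e)\ge cS$.

*Case 2: $L=e^{1/\tau}$.* Now $\rho_{t+n}\ge e\rho_t$. Among the times $T,T-n,T-2n,\dots$, keep those with $t\ge n$ and $\rho_t\ge b$. List them as $t_1<\dots<t_M=T$. Let $B_j=\{t_j-n+1,\dots,t_j\}$ and use the constant inputs
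$$w_{j,t}=\frac{\epsilon b}{2\rho_{t_j}}\quad(1\le t\le T),\qquad\text{so that}\qquad h_{j,t}=\frac{b\rho_t}{2\rho_{t_j}}.$$
We have $w_{j,t}\le\epsilon e^{1-j}/2$. For $t\in B_j$ and $k\ge j$, we also have $h_{k,t}\le e^{j-k}/2$. These bounds give (9).

Let $t=t_j-l$ for an integer $0\le l\le n/2$. Then $l\le n-1<\tau$ and $l\le t$, so
$$\rho_{t_j}=\rho_l+L^l\rho_t\le(1+e)\rho_t.$$
Thus $h_{j,t}\ge b/8$ on at least half of $B_j$, and the mass is at least $Mnb/16$.

It remains to bound $S$. Let $t_0=t_1-n$. The times after $t_0$ contribute at most $Mnb$. If $t_0<n$, the remaining times contribute at most $nb$. Otherwise $\rho_{t_0}<b$, and they contribute at most $nb\sum_{k\ge0}e^{-k}\le2nb$. Hence $S\le3Mnb$. ∎

### B.4 Proof of Theorem 2

We identify functions on $\mathbb T$ with 1-periodic functions on $\mathbb R$. Write $y_t=s_t+a_t$, and add one more independent noise $\xi_{T+1}$ to define $s_{T+1}$. The noise is symmetric, so also $\bar\psi=\max_x\mathbb E\psi(x-\xi)$.

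The next lemma says that, for an attacker with foresight, a small interval of choices is worth at least a small chance of moving anywhere on the circle.

**Lemma 5.** *Let $\Phi:\mathbb T\to\mathbb R$ be continuous. Let $I\subset\mathbb R$ be a compact interval containing $y_0$, and let $\omega=\min\{1,|I|\}$. Then*
$$\mathbb E\min_{y\in I}\Phi(y+\xi)\le p_-\omega\min\Phi+(1-p_-\omega)\,\mathbb E\,\Phi(y_0+\xi).$$

*Proof.* Fix $\theta\ge\min\Phi$. The set $O=\{\Phi>\theta\}$ is a proper open subset of $\mathbb T$, so it is a disjoint union of open arcs. Let
$$E_0=\{z\in\mathbb T:y_0+z\in O\},\qquad E_1=\{z\in\mathbb T:I+z\subseteq O\}\subseteq E_0.$$
An arc of length $l$ contributes $l$ to the measure of $E_0$ and $\max\{l-|I|,0\}$ to that of $E_1$. So either $E_1$ is empty or $E_0\setminus E_1$ has measure at least $|I|$. In both cases,
$$\Pr[\xi\in E_1]\le(1-p_-\omega)\Pr[\xi\in E_0].$$
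Integrating over $\theta\ge\min\Phi$ proves the lemma. ∎

**Proof of (i).** Fix a continuous policy $\pi$ and define
$$I(s)=\{s+\pi(s+u):|u|\le\epsilon\},\qquad \omega(s)=\min\{1,|I(s)|\},\qquad \kappa=\min\{1,\max\pi-\min\pi\}.$$
Each $I(s)$ is a compact interval. Let $\Phi_t(s)$ be the least reward from step $t$ onward, given $s_t=s$ and the noise. Thus $\Phi_{T+1}=0$ and
$$\Phi_t(s)=\min_{y\in I(s)}\big[\psi(y)+\Phi_{t+1}(y+\xi_{t+1})\big].$$
The random function $\Phi_t$ is continuous and independent of $\xi_1,\dots,\xi_t$. Also, $W=\mathbb E\Phi_1(\xi_1)$.

*Step 1: a bad trajectory exists.* The map $F(s)=s+\pi(s)$ is continuous and satisfies $F(s+1)=F(s)+1$, so it is onto. The function $F^-(y)=\min\{s\in\mathbb R:F(s)=y\}$ is increasing and commutes with integer shifts. It therefore defines a measurable right inverse of $F$ on $\mathbb T$.

Let $\tilde y_T$ minimize $\psi$. Going backward in time, set
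$$\tilde s_k=F^-(\tilde y_k),\qquad \tilde y_{k-1}=\tilde s_k-\xi_k.$$
Then $\tilde s_k=F(\tilde s_{k-1})+\xi_k$, so this is an unattacked trajectory. The state $\tilde s_k$ depends only on $\xi_{k+1},\dots,\xi_T$, which gives $\mathbb E\psi(\tilde y_{k-1})\le\bar\psi$. Also $\psi(\tilde y_T)\le\bar\psi$. Therefore
$$\mathbb E\min_s\Phi_t(s)\le(T-t+1)\bar\psi\qquad(1\le t\le T+1).\tag{10}$$

*Step 2: a policy that reacts gives the attacker room.* Let $N=\lceil1/(2\epsilon)\rceil\le1/\epsilon$. The $N$ closed arcs of radius $\epsilon$ centered at the points $s+i/N$ cover $\mathbb T$. Their images under $\pi$ cover its range, so $\sum_{i=0}^{N-1}\omega(s+i/N)\ge\kappa$. Integrating over $s$ gives $\int_{\mathbb T}\omega\ge\epsilon\kappa$. Hence
$$\mathbb E\,\omega(y+\xi)\ge p_-\epsilon\kappa\quad\text{for every }y.\tag{11}$$

*Step 3: recursion.* Define
$$\Gamma_t=\max\Big\{0,\ \sup_y\mathbb E\,\Phi_t(y+\xi_t)-(T-t+1)\bar\psi\Big\},$$
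so that $\Gamma_{T+1}=0$. Every $y\in I(s)$ is within circular distance $\kappa$ of $s+\pi(0)$. Thus $\psi(y)\le\psi(s+\pi(0))+K\kappa$.

Apply Lemma 5 conditionally on $\Phi_{t+1}$, with $y_0=F(s)$, and then apply (10). For each fixed $s$, we obtain
$$\mathbb E\Phi_t(s)\le\psi(s+\pi(0))+K\kappa+(T-t)\bar\psi+(1-p_-\omega(s))\,\Gamma_{t+1}.$$
Now put $s=y+\xi_t$ and average over $\xi_t$. The first term has mean at most $\bar\psi$, so (11) gives
$$\Gamma_t\le K\kappa+(1-p_-^2\epsilon\kappa)\,\Gamma_{t+1}.$$
By backward induction, $\Gamma_t\le K/(p_-^2\epsilon)$ for all $t$. Since $W\le\bar\psi T+\Gamma_1$, this proves (i).

The induction allows a different continuous policy at each step. By conditioning on the action noise, (i) therefore also covers CAROL's stochastic policies, which add state-independent noise to a continuous mean.

**Proof of (ii).** Choose $y^*$ with $\psi(y^*)=1$ and $x^*$ with $\mathbb E\psi(x^*-\xi)=\bar\psi$. Set $\pi^*(s)=y^*-s$ on $[x^*+\epsilon,\,x^*+1-\epsilon]$. Interpolate linearly across the remaining arc to get a continuous periodic function.

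Let $A$ be the closed arc of radius $2\epsilon$ about $x^*$. If $s_t\notin A$, then $y_t=y^*-u_t$ modulo 1, and the reward is at least $1-K\epsilon$. Under a causal attack, $y_{t-1}$ is independent of $\xi_t$ (take $y_0=0$). Hence $\Pr[s_t\in A]\le4p_+\epsilon$, which gives the bound on $V$.

Now consider an arbitrary attack. Call $t$ an *exit* if $s_t\in A$ and $s_{t+1}\notin A$, and an *entry* if $s_t\notin A$ and $s_{t+1}\in A$. At every time that is not an exit,
$$\psi(y_t)\ge\psi(x^*-\xi_{t+1})-2K\epsilon.$$
For $s_t\notin A$, this follows from the preceding paragraph. For $s_{t+1}\in A$, it follows from $y_t=s_{t+1}-\xi_{t+1}$. At an exit, the inequality fails by at most 1.

The number of exits is at most one more than the number of entries. An entry at time $t$ requires the event $E_t$ that $y^*+\xi_{t+1}$ lies within $3\epsilon$ of $x^*$. This event does not depend on the attack, and its probability is at most $6p_+\epsilon$. Therefore
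$$\min_uR(u,\xi)\ge\sum_{t=1}^T\big[\psi(x^*-\xi_{t+1})-2K\epsilon-\mathbf 1_{E_t}\big]-1.$$
Taking expectations gives the bound on $W$. ∎
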